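# Sharp limits on the convergence of EM for mixtures of many Exponential densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandak and Dullerud proved that population EM converges from every start for the balanced mixture of $\mathrm{Exp}(\beta^*)$ and $\mathrm{Exp}(\beta^*/\alpha)$, when the known ratio $\alpha$ is below about $11.49$. We determine how much of this survives with $K$ components. As in their model, the weights and scale ratios are known and one scale is estimated. For equal weights and scales $\beta^*,\beta^*/\alpha,\dots,\beta^*/\alpha^{K-1}$, global convergence fails for every $\alpha>1$ once $K$ is large. As $\alpha\downarrow1$ the transition is sharp and occurs at an explicit constant times $(\log\alpha)^2e^{2\pi^2/\log\alpha}$. We then find the initialization needed for arbitrary weights and ratios, with no separation assumption. As $K\to\infty$, the worst-case radius of convergence in $\log\beta$ is asymptotic to $\pi^2/(2\log K)$, and to $\pi^2/\log K$ for equal weights. Finite-sample upper and lower bounds accompany the local results.

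**Keywords:** EM algorithm · Exponential mixtures · Basin of attraction · Lower bounds

## 1 Introduction

Mixture likelihoods are usually maximized with the Expectation-Maximization (EM) algorithm [8]. The likelihood need not be concave, so a convergence theorem for EM must either exclude spurious fixed points or say how close to the truth the algorithm has to start. Most theorems of both kinds concern Gaussian components.

Chandak and Dullerud [6] studied the model $\frac12\mathrm{Exp}(\beta^*)+\frac12\mathrm{Exp}(\beta^*/\alpha)$ with $\alpha$ known. They showed that population EM is a global contraction for $1<\alpha<\alpha_{\max}\approx11.49$, and they proposed more than two components as a next step. Their result suggests that EM should behave well whenever neighboring scales are close, since the components then overlap heavily and there is only one parameter to fit.

We show that this is false, and we find the best local guarantee that can replace it. Throughout, the weights and the ratios between scales are known.

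1. For equal weights and consecutive scale ratio $\alpha$, the number of spurious local maxima grows at least linearly in $K$, for every fixed $\alpha>1$. As $\alpha\downarrow1$, we find the value of $K$ at which global convergence ends, up to a factor $1+o(1)$.
2. For any weights and ratios, EM contracts on an interval that depends only on the Fisher information $I$ for $\log\beta$. As $I\to0$, its radius is $(1-o(1))\pi^2/\log(1/I)$.
3. The constant $\pi^2$ is optimal. This gives the exact asymptotics of the worst-case radius of convergence over all $K$-component mixtures, and over all equally weighted ones.

The related literature falls into two groups.

**Mixture models.** Exponential mixtures with geometrically spaced scales are used to imitate heavy tails in queueing theory [10]. Sums over such scales have very small log-periodic oscillations, with amplitudes given by the Gamma function [9]. Our examples turn this classical effect into an obstruction for EM. A similar ambiguity, caused by the side lobes of an autocorrelation, is familiar in narrow-band delay estimation [19]. The weights in one example discretize the squared-cosine prior of Bickel [5]. Barletta and Dytso [4] proved lower bounds of order $K^{-2}$ on the Fisher information of univariate Gaussian mixtures, and we use an elementary Exponential counterpart. Multiple maxima of the *sample* likelihood of two Exponentials were studied by simulation in [17].

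**EM algorithm.** Global convergence is known for balanced mixtures of two Gaussians [7,20] and of two univariate Laplace densities [3]. A least-squares variant has been analyzed for two log-concave components [14]. Spurious fixed points occur for two Gaussians with known unequal weights [21], and for three or more well-separated Gaussians with free means [11]. Balanov and Bendory [2] showed that, for univariate Gaussians with known common variance, spurious population maxima disappear when all weights and means are free.

Local theory [1] has been developed for $K$ Gaussians in [12,16,22]. There the admissible initial error is a fraction of the minimum separation, and that separation is assumed to be large. In our extremal examples the separation tends to zero, and our guarantee needs no lower bound on separations or weights. We are not aware of an earlier sharp radius of convergence for Exponential mixtures.

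### 1.1 Outline

Section 2 fixes notation. Section 3 states the population and finite-sample results. Section 4 evaluates the threshold formula, and Section 5 lists open questions. The main proofs are in Appendix A and the supporting lemmas are in Appendix B.

## 2 Preliminaries & Problem Set-Up

$\mathrm{Exp}(\beta)$ is the Exponential law with mean $\beta$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated. We write $a\sim b$ if $a/b\to1$, and $\operatorname{sinc}x=(\sin x)/x$. Norms and inner products refer to Lebesgue measure on $\mathbb R$, and $\mathcal Fv(\xi)=\int e^{-i\xi y}v(y)\,dy$.

### 2.1 Finite Mixture Models

A *shape* consists of weights $w_1,\dots,w_K>0$ summing to one and ratios $\alpha_1,\dots,\alpha_K>0$. It defines the family
$$P_\beta=\sum_{k=1}^Kw_k\,\mathrm{Exp}(\beta/\alpha_k),\qquad\beta>0.$$
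The shape is *balanced* if every $w_k=1/K$. It is a *ladder with ratio $\alpha>1$* if $\alpha_k=\alpha^{k-1}$. The model of [6] is the balanced ladder with $K=2$.

Taking logarithms gives a location family. If $X$ has law $P_\beta$, then $Y=\log(X/\beta)$ has density
$$p(y)=\sum_{k=1}^Kw_k\,g(y-u_k),\qquad g(y)=e^{y-e^y},\qquad u_k=-\log\alpha_k.$$
Let $Z$ be the component label, so that $V=e^{Y-u_Z}$ is standard Exponential. Since $g'=(1-e^y)g$, the score and the Fisher information are given by
$$m(y)=\mathbb E[V\mid Y=y],\qquad\psi=\frac{p'}p=1-m,\qquad I=\int\psi^2p.$$
Note that $0<I=\operatorname{Var}m(Y)\le\operatorname{Var}V=1$. We also put
$$f=\sqrt p,\qquad v=2f'=\psi f,\qquad\text{so that }\|v\|_2^2=I.$$

### 2.2 The EM Algorithm

Given a current value $\beta'$, the E-step computes the posterior probability $z_{ik}$ that $X_i$ came from component $k$. The M-step maximizes
$$Q(\beta\mid\beta')=-n\log\beta-\frac1\beta\sum_{i,k}z_{ik}\alpha_kX_i.$$
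We write $\hat\beta_t$ for the resulting iterates. The population iterates $\beta_t$ are obtained by replacing sample averages with expectations. Errors are measured by
$$\theta_t=\log(\beta_t/\beta^*),\qquad\hat\theta_t=\log(\hat\beta_t/\beta^*).$$
Multiplying all the $\alpha_k$ by one constant only rescales the parameter and does not change the dynamics of these errors.

## 3 Main Results

All results are stated under the following assumption.

**Assumption 1 (DGP).** $X_1,\dots,X_n$ are independent with law $P_{\beta^*}$. The shape is known and $\beta^*>0$ is unknown.

With $Y_i=\log(X_i/\beta^*)$, define
$$F(\theta)=\mathbb E\psi(Y-\theta)=\int p(y+\theta)\psi(y)\,dy,\qquad\hat F(\theta)=\frac1n\sum_{i=1}^n\psi(Y_i-\theta).$$
The derivative of the population log-likelihood with respect to $\theta$ is $-F$.

**Proposition 2.** *The iterates satisfy $\theta_{t+1}=M(\theta_t)$ and $\hat\theta_{t+1}=\hat M(\hat\theta_t)$, where*
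$$M(\theta)=\theta+\log(1-F(\theta)),\qquad\hat M(\theta)=\theta+\log(1-\hat F(\theta)).$$
*Both maps are continuous and nondecreasing, $F(0)=0$, and $F'(0)=I$. Let $-r_-<0<r_+$ be the nonzero roots of $F$ nearest to the origin on each side, with $r_\pm=\infty$ if there is none. Then $\beta_t\to\beta^*$ if and only if $-r_-<\theta_0<r_+$.*

We call $\min(r_-,r_+)$ the *radius of convergence* of the shape. A *trap* is an interval $[a,b]$, not containing $0$, with $F(a)<0<F(b)$. Population EM never leaves a trap, and every trap contains a spurious local maximum of the population likelihood.

### 3.1 Population EM Convergence Analysis

We first locate the end of global convergence. Let $s_0=-\min_x\operatorname{sinc}x=0.2172\ldots$ and
$$K_c(\alpha)=\frac{(\log\alpha)^2}{192\,\pi^2s_0}\exp\Big(\frac{2\pi^2}{\log\alpha}\Big).$$

**Theorem 3 (Threshold for global convergence).** *Consider the balanced ladder with ratio $\alpha$ and $K$ components.*

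*(i) For every $\varepsilon\in(0,1)$ there is $h_\varepsilon>0$ such that the following holds when $0<\log\alpha<h_\varepsilon$. If $K\le(1-\varepsilon)K_c(\alpha)$, population EM converges to $\beta^*$ from every start. If $K\ge(1+\varepsilon)K_c(\alpha)$, then $r_-$ and $r_+$ are both smaller than $\frac34\log\alpha$.*

*(ii) For every $\alpha>1$ there is $c_\alpha>0$ such that, for every $K$, there are at least $\lfloor c_\alpha K\rfloor$ disjoint traps.*

Thus no fixed value of $\alpha$ allows the global theorem of [6] to hold for all $K$. The threshold comes from two competing effects. The two ends of the ladder pull the estimate toward $\beta^*$, with a strength proportional to $1/K$. Between the ends, $p$ has a periodic ripple, which pulls the estimate toward the nearest point $\beta^*\alpha^j$ with $j\in\mathbb Z$. The second effect is very weak, but it does not decrease with $K$.

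For large $K$ one must therefore ask for a local guarantee. The next theorem gives one for every shape.

**Theorem 4 (Contraction without separation).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge100$ with the following property. For any $K$ and any shape, if*
$$|\theta_t|\le r_\varepsilon(I):=\frac{(1-\varepsilon)\pi^2}{\log(1/I)+C_\varepsilon},$$
*then*
$$(1-2I)\,|\theta_t|\le|\theta_{t+1}|\le\Big(1-\frac{\varepsilon I}4\Big)|\theta_t|.$$

The limiting rate $1-I$ at the truth is the classical fraction of missing information [8]. The content of the theorem is the size of the interval. A Taylor expansion with a uniform bound on $F''$ would give a radius of order $I$, which is exponentially smaller. We show instead that $F'$ behaves like the autocorrelation of $v$, and that $v$ has almost no energy at frequencies beyond about $\pi^{-1}\log(1/I)$.

Two ladders show that the constant $\pi^2$ cannot be increased:
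$$w_k=\frac1K,\qquad\log\alpha=\frac{2\pi^2}{\log K};\tag{E1}$$
$$w_k=\frac2{K+1}\sin^2\frac{\pi k}{K+1},\qquad\log\alpha=\frac{\pi^2}{\log K}.\tag{E2}$$

Let $r_{\rm all}(K)$ be the infimum of the radius of convergence over all $K$-component shapes, and let $r_{\rm bal}(K)$ be the infimum over the balanced ones. Let $r_{\rm range}(\Lambda)$ be the infimum over all shapes, with any number of components, such that $\max_k\alpha_k/\min_k\alpha_k\le\Lambda$.

**Theorem 5 (Sharp radius of convergence).** *As $K\to\infty$ and $\Lambda\to\infty$,*
$$r_{\rm all}(K)\sim\frac{\pi^2}{2\log K},\qquad r_{\rm bal}(K)\sim\frac{\pi^2}{\log K},\qquad r_{\rm range}(\Lambda)\sim\frac{\pi^2}{2\log\log\Lambda}.$$
*In both (E1) and (E2), $r_-\sim r_+\sim\frac12\log\alpha\sim\pi^2/\log(1/I)$. Moreover,*
$$I\sim\frac{4\log^3K}{\pi^2K}\ \text{ in (E1)},\qquad I\sim\frac{32\log^3K}{\pi^2K^2}\ \text{ in (E2)}.$$

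In these examples the whole basin of attraction shrinks to the point $\beta^*$. If $\theta_0$ is drawn from a fixed bounded density, population EM succeeds with probability $O(1/\log K)$. Even within the interval of Theorem 4, halving the error takes $K^{1+o(1)}$ iterations in (E1) and $K^{2+o(1)}$ in (E2).

### 3.2 Finite-Sample Convergence Analysis

The same interval works for the finite-sample algorithm, without sample splitting.

**Theorem 6 (Convergence of finite-sample EM).** *For every $\varepsilon\in(0,1)$ there is $C'_\varepsilon$ such that the following holds for any shape and any $\gamma\in(0,1)$. Suppose that*
$$\delta_n:=C_\varepsilon'\sqrt{\frac{\log(2/(I\gamma))}{nI}}\le r_\varepsilon(I).$$
*Then, with probability at least $1-\gamma$, simultaneously for all starts with $|\hat\theta_0|\le r_\varepsilon(I)$ and all $t\ge0$,*
$$|\hat\theta_t|\le\max\Big\{r_\varepsilon(I)\Big(1-\frac{\varepsilon I}8\Big)^t,\ \delta_n\Big\}.$$

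Lemma 11 gives $I\ge(\pi K)^{-2}$ in general, and $I\ge2/(eK)$ for balanced shapes. In the model of [6], therefore, $I\ge1/e$ for every $\alpha$. There the local guarantee holds with absolute constants once $n\ge C\log(2/\gamma)$.

**Theorem 7 (Finite-sample lower bounds).**

*(i) Fix any shape, $\gamma\in(0,1/16)$ and $n\ge\log(1/\gamma)$. For every estimator $\tilde\beta>0$ there is a value of $\beta^*$ under which, with probability greater than $\gamma$,*
$$|\log(\tilde\beta/\beta^*)|\ge\frac12\sqrt{\frac{\log(1/\gamma)}{nI}}.$$

*(ii) Let $\varepsilon,\gamma\in(0,1)$. Consider (E1) or (E2) with $K\ge K_\varepsilon$ and $n\ge C''_\varepsilon I^{-1}(\log K)^2\log(2/\gamma)$, where $K_\varepsilon$ and $C_\varepsilon''$ are sufficiently large constants depending only on $\varepsilon$. With probability at least $1-\gamma$, every run with $|\hat\theta_0|\ge\frac{1+\varepsilon}2\log\alpha$ satisfies $|\hat\theta_t|\ge\frac{1+\varepsilon}2\log\alpha$ for all $t$.*

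By (i), the accuracy in Theorem 6 is minimax optimal for each shape when $\gamma<\min(I,1/16)$, up to a factor depending only on $\varepsilon$. By (ii), more data do not enlarge the radius.

## 4 Numerical Illustration

The table evaluates the formula for $K_c$ at ratios inside the range covered by [6].

| $\alpha$ | $1.5$ | $2$ | $4$ | $8$ |
|---|---|---|---|---|
| $K_c(\alpha)$ | $5.5\times10^{17}$ | $2.7\times10^9$ | $7.1\times10^3$ | $1.4\times10^2$ |

Theorem 3(i) is asymptotic, so these values are not certified thresholds, and no simulations were run. They suggest that experiments with small $\alpha$ and moderate $K$ would not reveal the failure that Theorem 3(ii) guarantees.

## 5 Conclusion & Future Work

For Exponential mixtures of known shape, heavy overlap between neighboring components does not ensure global convergence of EM. What holds for every shape is local convergence on an interval of order $1/\log K$, and geometric ladders are asymptotically the worst case. Several questions remain.

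- **Fixed ratios.** For fixed $\alpha$, we have not shown that the balanced ladder has a single transition in $K$.
- **Unknown shapes.** Our theorems do not cover EM that also updates the weights or ratios. The results of [2,21] show that additional parameters can remove traps in Gaussian models.
- **Other components.** One factor $\pi$ in our constants is the width of the strip on which $g$ decays. Gaussian location mixtures should have a different order of radius.

## A Proofs of main results

For a ladder, write $h=\log\alpha$, $\omega=2\pi/h$ and $L=Kh$. After rescaling the ratios and reversing their order, we may assume that $u_k=kh$ for $k=1,\dots,K$. The weights we use are unchanged by this reversal. Define
$$\rho(y)=h\sum_{k\in\mathbb Z}g(y-kh),\qquad\sigma=\frac{\rho'}\rho,\qquad J=\frac{2\pi\omega^3}{\sinh\pi\omega},$$
$$q(y)=h\sum_{j\ge0}\big(e^{y+jh}-1+\sigma(y)\big)\,g(y+jh).\tag{1}$$
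The functions $\rho$ and $\sigma$ have period $h$. Lemma 12 collects the properties of these objects.

### Proof of Proposition 2

Maximizing $Q$ gives
$$\hat\beta_{t+1}=\frac1n\sum_{i,k}z_{ik}\alpha_kX_i=\hat\beta_t\cdot\frac1n\sum_im(Y_i-\hat\theta_t).$$
Since $m=1-\psi$, this is the stated formula, and the population version follows in the same way. Next,
$$e^{M(\theta)}=\mathbb E\big[e^Y\cdot e^{-(Y-\theta)}m(Y-\theta)\big].$$
The function $e^{-y}m(y)$ is continuous, bounded by $\max_k\alpha_k$, and nonincreasing by Lemma 8(a). So $M$ is continuous and nondecreasing, and the same argument applies to $\hat M$.

We have $F(0)=\int p'=0$, and Lemma 9 gives $F'(0)=I>0$. Hence $F>0$ on $(0,r_+)$, and $0\le M(\theta)<\theta$ there. Iterates started in this interval decrease to a fixed point, which must be $0$. If $r_+<\infty$, then $M(r_+)=r_+$, so $[r_+,\infty)$ is invariant. The negative side is treated in the same way. ∎

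### Proof of Theorem 3

The proof has five steps.

**1. An exact decomposition.** For equal weights, Lemma 12(c) reads
$$\psi(y)=\sigma(y)+\frac{q(y)-q(y-L)}{L\,p(y)}.$$
Integrate against $p(y+\theta)$ and use the periodicity of $\sigma$. This gives
$$F(\theta)=\Phi(\theta)+\frac{R(\theta)}L,\tag{2}$$
where
$$\Phi(\theta)=\frac1h\int_0^h\rho(y+\theta)\sigma(y)\,dy,\qquad R(\theta)=\int q(y)\Big[\frac{p(y+\theta)}{p(y)}-\frac{p(y+L+\theta)}{p(y+L)}\Big]dy.$$
Both terms of $R$ are integrable, because Lemma 12(b) bounds $q(y)/p(y)$ and $q(y)/p(y+L)$ by a multiple of $1+e^y$.

The function $\Phi$ does not depend on $K$, has period $h$, and vanishes at $0$. By Lemma 12(a), $\Phi'(\theta)=J(\cos\omega\theta+o(1))$ uniformly as $h\to0$. Hence, uniformly in $\theta\ne0$ and for small $h$,
$$\frac{\Phi(\theta)}\theta=J\big(\operatorname{sinc}(\omega\theta)+o(1)\big),\qquad|\Phi(\theta)|\le2J\min(|\theta|,h).\tag{3}$$

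**2. A lower bound for $|R|$.** Put $\ell=\min(L,1)$. We claim that, for small $h$ and all $K$ and $\theta$,
$$|R(\theta)|\ge c\,\ell^3\min(|\theta|,1).\tag{4}$$
Take $h\le1/2$ so small that $|\sigma|\le1/10$ and $\rho\le2$. We have
$$Lp(y)=h\sum_{k=1}^Kg(y-kh),\qquad Lp(y+L)=h\sum_{j=0}^{K-1}g(y+jh).\tag{5}$$
Comparing these sums with the expressions for $q$ in Lemma 12(b) and (1) gives
$$q(y)\ge\tfrac12Lp(y)\quad(y\le-1),\qquad q(y)\ge Lp(y+L)\quad(y\ge1).\tag{6}$$

Let $\zeta(y)=\psi(y)-\psi(y+L)=m(y+L)-m(y)$. All the $u_k$ lie in $[h,L]$, so $m(y+L)\ge e^y>m(y)$. Thus $\zeta>0$ everywhere.

For $|z|\le3$, keep only the first $\min(K,\lfloor1/h\rfloor)$ terms of each sum in (5). This shows that $Lp(z)\ge c\ell$ and $Lp(z+L)\ge c\ell$. The same truncation, together with $Lp\le\rho\le2$, gives
$$\zeta(z)\ge e^z-m(z)=\frac{e^z}{Lp(z)}\,h\sum_{k=1}^K(1-e^{-kh})g(z-kh)\ge c\ell^2.$$

For $\theta>0$, the integrand of $R(\theta)$ equals
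$$\frac{q(y)}{p(y)}\,p(y+\theta)\Big[1-\exp\Big(-\int_y^{y+\theta}\zeta\Big)\Big]>0.$$
Restrict the integral to $y+\theta\in[-2,-1]$. There the bracket is at least $c\ell^2\min(\theta,1)$, and the factor before it is at least $c\ell$ by (6). This proves (4) for $\theta>0$.

For $\theta<0$, the integrand of $-R(\theta)$ equals
$$\frac{q(y)}{p(y+L)}\,p(y+L+\theta)\Big[1-\exp\Big(-\int_{y+\theta}^y\zeta\Big)\Big]>0.$$
Restricting to $y+\theta\in[1,2]$ proves (4) in the same way.

**3. The slope of $R$ near zero.** We claim that
$$\frac{R(\theta)}\theta\to\frac{\pi^2}6\qquad\text{whenever }h\to0,\ L\to\infty,\ \theta\to0.\tag{7}$$
Let $G(y)=1-e^{-e^y}$. The Riemann sums (5) converge to $G$ and $1-G$, and their derivatives converge to $g$ and $-g$, all locally uniformly. Also $q\to g$. So the integrand of $R(\theta)/\theta$ converges pointwise to $g^2/G+g^2/(1-G)$.

To dominate it, recall that $m(y)\le e^y$. The value $m(y+L)$ is the mean of $e^{y+jh}$ over $0\le j<K$, with weights $g(y+jh)$. Extending the range to all $j\ge0$ can only increase this mean. For $y\le0$ this gives
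$$m(y+L)\le\frac{h\sum_{j\ge0}e^{y+jh}g(y+jh)}{h\sum_{j\ge0}g(y+jh)}\le C,$$
since the numerator is bounded and the denominator includes all terms with $y+jh\in[0,1]$. For $y\ge0$, Lemma 8(a) gives $m(y+L)\le e^ym(L)\le Ce^y$.

Hence $|\psi(y)|+|\psi(y+L)|\le C(1+e^y)$. For $|\theta|\le1$, the integrand of $R(\theta)/\theta$ is therefore bounded by
$$C(1+e^y)^2g(y)\exp\big(C|\theta|(1+e^y)\big).$$
This has a fixed integrable majorant once $C|\theta|\le1/2$. With $x=e^y$, the limit is
$$\int\frac{g^2}{G(1-G)}\,dy=\int_0^\infty\frac x{e^x-1}\,dx=\frac{\pi^2}6.$$

**4. Proof of (i).** As $h\to0$, we have $hJ\sim32\pi^4h^{-2}e^{-2\pi^2/h}$. Therefore
$$LJs_0=\frac K{K_c(\alpha)}\Big(\frac{\pi^2}6+o(1)\Big).\tag{8}$$

Suppose that $K\ge(1+\varepsilon)K_c$, so that $L\to\infty$ as $h\to0$. Let $x_0\in(\pi,3\pi/2)$ minimize $\operatorname{sinc}$, and take $\theta=\pm x_0/\omega$. By (2), (3), (7) and (8),
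$$\frac{LF(\theta)}\theta=-LJ(s_0+o(1))+\frac{\pi^2}6+o(1)<0$$
for small $h$. Since $F'(0)>0$, it follows that $r_\pm<x_0/\omega<3h/4$.

For the other direction, suppose there is a sequence with $h\to0$, $K\le(1-\varepsilon)K_c$, and $F(\theta)=0$ for some $\theta\ne0$. Then $|R(\theta)|=L|\Phi(\theta)|$, so (3) and (4) give
$$c\,\ell^3\min(|\theta|,1)\le2LJ\min(|\theta|,h).$$
Since $\ell\ge h$, this implies $L\ge ch^3/J\to\infty$, so eventually $\ell=1$. By (8), $LJ$ is bounded, and the same inequality then forces $\theta\to0$. Now (7) applies, and
$$0=\frac{LF(\theta)}\theta\ge-LJ(s_0+o(1))+\frac{\pi^2}6+o(1)\ge\frac{\varepsilon\pi^2}6+o(1).$$
This is a contradiction. So $F$ has no nonzero root for small $h$, and Proposition 2 gives global convergence.

**5. Proof of (ii).** Fix $h$. In this step constants may depend on $h$, but not on $K$. For $\theta\ge0$,
$$|R(\theta)|\le\int\big(q(y)+q(y-L)\big)\frac{p(y+\theta)}{p(y)}\,dy.$$
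We have $p\le C/K$ everywhere and $p\ge c/K$ on $[h,L]$, and $p$ decreases on $[L,\infty)$. So the ratio is bounded for $y\ge h$, and this range contributes at most $C$.

For $y\le h$, we have $p(y)\ge g(y-h)/K\ge ce^y/K$. Together with Lemma 8(a), this bounds the ratio by $\min(e^\theta,Ce^{-y})$. Also $q(y)+q(y-L)\le Ce^y$. Integrating gives $|R(\theta)|\le C(1+\theta)$.

Since $\rho$ is not constant, $\Phi'(0)=h^{-1}\int_0^h\rho'^2/\rho>0$. Choose $a\in(0,h/2)$ with $\Phi(-a)<0<\Phi(a)$. By (2) and periodicity,
$$|F(jh\pm a)-\Phi(\pm a)|\le Cj/K\qquad(j\ge1).$$
Thus the disjoint intervals $[jh-a,jh+a]$ are traps for $1\le j\le c_\alpha K$. ∎

### Proof of Theorem 4

Let $d\mu=|\mathcal Fv|^2d\xi/(2\pi)$, a measure of total mass $I$. By Plancherel's theorem, $\langle v,v(\cdot+s)\rangle=\int\cos(s\xi)\,d\mu(\xi)$. So Lemma 9 gives
$$\Big|\frac{F(\theta)}\theta-\int\operatorname{sinc}(\theta\xi)\,d\mu(\xi)\Big|\le CI|\theta|\qquad(0<|\theta|\le1).\tag{9}$$

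Let $0<|\theta|\le r_\varepsilon(I)$, so that $|\theta|\le\pi^2/C_\varepsilon$. Put
$$\Omega=\frac{(1-\varepsilon/2)\pi}{|\theta|},\qquad b=\frac{(1-\varepsilon)\pi}{1-\varepsilon/2}<\pi.$$
Then $b\Omega\ge\log(1/I)+C_\varepsilon$. Lemma 10 gives
$$\nu:=\mu\{|\xi|\ge\Omega\}\le C_bI\big(\pi^2C_\varepsilon^{-2}+e^{-C_\varepsilon}\big).$$
Since $\operatorname{sinc}x\ge1-|x|/\pi$ for $|x|\le\pi$, we have $\operatorname{sinc}(\theta\xi)\ge\varepsilon/2$ for $|\xi|\le\Omega$. The integral in (9) therefore lies between $\varepsilon I/2-2\nu$ and $I$. If $C_\varepsilon$ is large enough in terms of $\varepsilon$ alone, then
$$\frac{\varepsilon I}3\le\frac{F(\theta)}\theta\le\frac{3I}2.\tag{10}$$

We have $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$, and $I\le1$. So $M(\theta)/\theta$ differs from $1-F(\theta)/\theta$ by at most $\frac94I|\theta|$. After increasing $C_\varepsilon$, this gives
$$1-2I\le M(\theta)/\theta\le1-\varepsilon I/4.$$
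Finally, $M(\theta)/\theta\ge0$, because $M$ is nondecreasing and $M(0)=0$. ∎

### Proof of Theorem 5

By Lemma 11, $\log(1/I)$ is at most $2\log K+C$, $\log K+C$ and $2\log\log\Lambda+C$ on the three classes respectively, for large $\Lambda$. Theorem 4, with $\varepsilon$ arbitrarily small, then gives the three lower bounds on the radius.

For the upper bounds, consider the two examples. Recall that $J\sim4\pi\omega^3e^{-\pi\omega}$, and let $\mathcal E$ be as in Lemma 12(d).

- In (E1), $\omega=\pi^{-1}\log K$, $J\sim4\pi\omega^3/K$ and $\mathcal E=2/(Kh^2)=O(\omega^2/K)$.
- In (E2), $\omega=2\pi^{-1}\log K$, $J\sim4\pi\omega^3/K^2$ and $\mathcal E\le2\pi^2/(Kh)^2=O(\omega^2/K^2)$.

In both cases $\mathcal E=o(J)$. Parts (a) and (d) of Lemma 12 give
$$\Big\|\frac v{\sqrt{2J}}-\cos(\omega\,\cdot+\phi)\,f\Big\|_2\to0.$$
In particular $I=O(J)\to0$, so $\|f(\cdot+s)-f\|_2\le\sqrt I/2\to0$ for $|s|\le1$. Uniformly in such $s$,
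$$\frac{\langle v,v(\cdot+s)\rangle}J=2\int\cos(\omega y+\phi)\cos(\omega y+\omega s+\phi)\,p(y)\,dy+o(1)=\cos\omega s+o(1).$$
The last equality uses $|\mathcal Fp(2\omega)|\le|\mathcal Fg(2\omega)|\to0$.

Taking $s=0$ gives $I\sim J$, which yields the two formulas for $I$. For each fixed $x$, Lemma 9 gives
$$F(x/\omega)=\frac I\omega\big(\sin x+o(1)\big).\tag{11}$$
For $x\in(\pi,2\pi)$ and large $K$, we get $F(x/\omega)<0<F(-x/\omega)$, and hence $r_\pm<x/\omega$. Letting $x\downarrow\pi$ shows that $r_\pm\le(1+o(1))h/2$.

Now $h/2$ equals $\pi^2/\log K$ in (E1) and $\pi^2/(2\log K)$ in (E2). These values match the lower bounds, and both are asymptotic to $\pi^2/\log(1/I)$.

For $r_{\rm range}$, use (E2) with $K=\lfloor\log\Lambda\rfloor$. Its extreme ratio is $e^{(K-1)h}$, which is at most $\Lambda$ once $h\le1$. ∎

### Proof of Theorem 6

Write $r=r_\varepsilon(I)\le1/10$, $\kappa=\varepsilon I/8$ and $a_j=r(1-\kappa)^j$. Let $N\ge1$ be the first index with $a_N<\delta_n$. Consider the event
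$$|\hat F(\pm a_j)-F(\pm a_j)|\le\kappa a_j/2\qquad\text{for both signs and all }j<N.\tag{12}$$
On this event, (10) shows that $|F|$ and $|\hat F|$ are at most $1/2$ at these points. Hence $|\hat M-M|\le\kappa a_j$ there, and Theorem 4 gives
$$|\hat M(\pm a_j)|\le(1-2\kappa)a_j+\kappa a_j=a_{j+1}.$$
Since $\hat M$ is monotone, it maps $[-a_j,a_j]$ into $[-a_{j+1},a_{j+1}]$ for each $j<N$. In particular it maps $[-a_N,a_N]$ into itself. Thus $|\hat\theta_t|\le a_{\min(t,N)}$, which implies the stated bound.

It remains to bound the probability that (12) fails. Let $\lambda=cn\kappa^2\delta_n^2/(4I)$, with $c$ from Lemma 13. If $C'_\varepsilon$ is large enough, then $\lambda\ge\log(4/(\kappa\gamma))\ge1$. Also $a_{N-1-i}^2\ge\delta_n^2(1+2\kappa i)$ for $0\le i<N$. By Lemma 13, the failure probability is at most
$$4\sum_{i\ge0}e^{-\lambda(1+2\kappa i)}\le\frac{4e^{-\lambda}}{1-e^{-2\kappa}}\le\frac{4e^{-\lambda}}\kappa\le\gamma.\qquad∎$$

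### Proof of Theorem 7

(i) We use Le Cam's two-point method [13,18]. Take two values of $\beta^*$ whose logarithms differ by $\theta=\sqrt{\log(1/\gamma)/(nI)}$. The Hellinger affinity for one observation is
$$\langle f,f(\cdot-\theta)\rangle\ge1-\frac{I\theta^2}8\ge\exp\Big(-\frac{\log(1/\gamma)}{4n}\Big).$$
So the two joint densities $p_0,p_1$ of the sample satisfy $\int\sqrt{p_0p_1}\ge\gamma^{1/4}$. By Cauchy–Schwarz, $\int\min(p_0,p_1)\ge\frac12\gamma^{1/2}$.

The estimate $\log\tilde\beta$ cannot be at distance less than $\theta/2$ from both logarithms. Under one of the two values, the error is therefore at least $\theta/2$ with probability at least $\frac14\gamma^{1/2}>\gamma$.

(ii) Let $a=(1+\varepsilon)h/2=(1+\varepsilon)\pi/\omega$. For large $K$, (11) gives $F(a)\le-c_\varepsilon I/\log K$ and $F(-a)\ge c_\varepsilon I/\log K$. By Lemma 13 and the assumption on $n$, we have $\hat F(a)<0<\hat F(-a)$ with probability at least $1-\gamma$. Then $\hat M(a)>a$ and $\hat M(-a)<-a$. By monotonicity, $[a,\infty)$ and $(-\infty,-a]$ are invariant. ∎

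## B Additional technical results

No constant in Lemmas 8–10 or 13 depends on the shape. The main difficulty is that $p$ can fall at a doubly exponential rate. The first lemma confines such falls to a set whose contribution is $O(I)$.

**Lemma 8.** *For every shape and all real $y$:*

*(a) $e^{-y}p(y)$ and $e^{-y}m(y)$ are nonincreasing. That is, $p(y)\le e^sp(y-s)$ and $m(y)\le e^sm(y-s)$ for $s\ge0$.*

*(b) $p(y)e^{m(y)/2}+v(y)^2+v'(y)^2\le Cp(y-1)$.*

*(c) If $|\tau|\le\tau_0<\pi/2$ and $d=\log(2/\cos\tau_0)$, then $|p'(y+i\tau)|\le C_{\tau_0}\,p(y-d)$.*

*(d) For $S>0$, let $B_S=\{y:p(y-S)>4p(y)\}$. Then $\int_{B_S}p(y-S)\,dy\le S^2I$.*

*Proof.* Put $x=e^y$.

(a) The function $e^{-y}p(y)=\sum_kw_k\alpha_ke^{-\alpha_kx}$ decreases in $x$. The value $e^{-y}m(y)$ is the mean of $\alpha_k$ under weights proportional to $w_k\alpha_ke^{-\alpha_kx}$. Its derivative in $x$ is minus the corresponding variance.

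(b) Since $xe^{-x/2}\le xe^{-x/e}=e\,g(y-1)$, summing over components gives
$$p(y)\,\mathbb E[e^{V/2}\mid Y=y]\le e\,p(y-1).$$
Jensen's inequality now bounds the first term. For the others, use $v=f\psi$, $v'=f\,(p''/p-\psi^2/2)$ and $p''/p=\mathbb E[1-3V+V^2\mid Y=y]$. Jensen's inequality gives
$$v^2+v'^2\le Cp\,\mathbb E[(1+V)^4\mid Y=y],$$
and $(1+V)^4\le Ce^{V/2}$.

(c) We have $|g'(y+i\tau)|\le(1+x)xe^{-x\cos\tau_0}\le C_{\tau_0}\,g(y-d)$. Sum over components.

(d) On $B_S$ we have $p(y-S)\le4(f(y-S)-f(y))^2$. Moreover, $\|f(\cdot-S)-f\|_2^2\le S^2\|f'\|_2^2=S^2I/4$. ∎

The next lemma compares $F$ with the integrated autocorrelation of $v$. The error must be proportional to $I$ for the comparison to be useful.

**Lemma 9.** *For $|\theta|\le1$,*
$$\Big|F(\theta)-\int_0^\theta\langle v,v(\cdot+s)\rangle\,ds\Big|\le CI\theta^2.$$

*Proof.* Let $\Delta(y)=f(y+\theta)-f(y)=\frac12\int_0^\theta v(y+s)\,ds$. Since $p(\cdot+\theta)=p+2f\Delta+\Delta^2$ and $\int\psi p=0$,
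$$F(\theta)=2\int v\Delta+\int\psi\Delta^2.$$
The first term is the integral in the statement, so we bound the second.

Off $B_3$, Lemma 8(a,b) gives $p(y)e^{m(y)/2}\le Cp(y-3)\le Cp(y)$. Hence $|\psi|\le C$ there. This set contributes at most $C\|\Delta\|_2^2\le CI\theta^2$.

For every $y$, the same lemma gives $\Delta(y)^2\le C\theta^2p(y-2)$ and $|\psi(y)|\le1+e^2m(y-2)$. Applying Lemma 8(b) at $y-2$ yields $|\psi(y)|\Delta(y)^2\le C\theta^2p(y-3)$. By Lemma 8(d), the set $B_3$ also contributes at most $CI\theta^2$. ∎

The following estimate is the source of the sharp constant. The function $p$ may have complex zeros near the real axis, so $v$ need not extend analytically to a fixed strip. We therefore apply a localized low-pass filter to the entire function $p'$ and transfer the result to $v$. Localizing a sinc kernel with a Gaussian factor is a standard device in sampling theory [15].

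**Lemma 10.** *For every $b\in(0,\pi)$ there is $C_b$ such that, for every shape and all $\Omega\ge1$,*
$$\frac1{2\pi}\int_{|\xi|\ge\Omega}|\mathcal Fv(\xi)|^2\,d\xi\le C_b\Big(\frac I{\Omega^2}+e^{-b\Omega}\Big).$$

*Proof.* Constants in this proof may depend on $b$. Choose $a\in(0,1)$ and $\tau_0\in(0,\pi/2)$ with $a\tau_0>b/2$. Then choose $\eta>0$ and $D>0$ such that
$$a\tau_0-\eta\tau_0^2\ge b/2,\qquad\eta(D^2-\tau_0^2)\ge b/2.\tag{13}$$

*The filter.* Let $\varphi$ be a smooth probability density with compact support in $(a,1)$, and set
$$\chi_\Omega(s)=\int\frac{\sin(\lambda\Omega s)}{\pi s}\,\varphi(\lambda)\,d\lambda,\qquad\tilde\chi(s)=\chi_\Omega(s)\,e^{-\eta\Omega s^2}\,\mathbf 1_{\{|s|\le D\}}.$$
The transform $\mathcal F\chi_\Omega(\xi)=\int_{|\xi|/\Omega}^\infty\varphi$ is smooth, equals $1$ near $0$, and vanishes for $|\xi|\ge\Omega$. Thus $\chi_\Omega(s)=\Omega\chi_1(\Omega s)$, where $\chi_1$ is an even Schwartz function with integral one. Substituting $x=\Omega s$ gives
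$$\|\tilde\chi-\chi_\Omega\|_1\le\int|\chi_1(x)|\Big(\frac{\eta x^2}\Omega+\mathbf 1_{\{|x|>D\Omega\}}\Big)dx\le\frac C\Omega,\qquad\int|s\tilde\chi(s)|\,ds\le\frac C\Omega.\tag{14}$$

*Reproduction of analytic functions.* Let $U$ be entire, with $|U|\le A$ on the rectangle $|\Re z|\le D$, $|\Im z|\le\tau_0$. We claim that
$$\Big|\int\tilde\chi(s)U(s)\,ds-U(0)\Big|\le CAe^{-b\Omega/2}.\tag{15}$$
Put $H(z)=U(z)e^{-\eta\Omega z^2}$. Let $\mathcal C_+$ and $\mathcal C_-$ run from $-D$ to $D$ along the upper and lower boundaries of the rectangle. In the integral on the left below, move the path to $\mathcal C_-$, split the sine into two exponentials, and move the term with $e^{i\lambda\Omega z}$ to $\mathcal C_+$. The residue theorem gives
$$\int_{-D}^D\frac{\sin(\lambda\Omega s)}{\pi s}H(s)\,ds=H(0)+\frac1{2\pi i}\int_{\mathcal C_+}\frac{e^{i\lambda\Omega z}H(z)}z\,dz-\frac1{2\pi i}\int_{\mathcal C_-}\frac{e^{-i\lambda\Omega z}H(z)}z\,dz.$$
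Let $\lambda\ge a$. On the horizontal sides, the numerators are at most $Ae^{-\Omega(a\tau_0-\eta\tau_0^2)}$ in modulus. On the vertical sides, they are at most $Ae^{-\eta\Omega(D^2-\tau_0^2)}$. Using (13) and averaging over $\lambda$ proves (15).

*Transfer to $v$.* Let $S=D+d+1$, with $d$ as in Lemma 8(c). For $|s|\le D$ and $|\tau|\le\tau_0$, Lemma 8(a–c) gives
$$v(y+s)^2+v'(y+s)^2+|p'(y+s+i\tau)|\le Cp(y-S).\tag{16}$$

For $y\in B_S$, we use (14) and (16) directly:
$$|(\tilde\chi*v-v)(y)|\le\Big|\int\tilde\chi-1\Big|\,|v(y)|+\sup_{|s|\le D}|v'(y+s)|\int|s\tilde\chi(s)|\,ds\le\frac C\Omega\sqrt{p(y-S)}.$$
By Lemma 8(d), the $L^2$ norm of this error over $B_S$ is at most $C\sqrt I/\Omega$.

For $y\notin B_S$, the right side of (16) is at most $Cp(y)$. Hence $|f(y+s)-f(y)|\le C|s|f(y)$ for $|s|\le D$. Apply (15) to $U(z)=p'(y+z)/f(y)$, with $A=Cf(y)$. For real $s$,
$$U(s)=v(y+s)+v(y+s)\,\frac{f(y+s)-f(y)}{f(y)}.$$
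It follows that
$$|(\tilde\chi*v-v)(y)|\le Ce^{-b\Omega/2}f(y)+C\int|s\tilde\chi(s)|\,|v(y+s)|\,ds.$$
By Young's inequality and (14), the right side has $L^2$ norm at most $C(e^{-b\Omega/2}+\sqrt I/\Omega)$.

Combine the two sets and use $\|(\tilde\chi-\chi_\Omega)*v\|_2\le C\sqrt I/\Omega$. This gives
$$\|v-\chi_\Omega*v\|_2\le C\big(e^{-b\Omega/2}+\sqrt I/\Omega\big).$$
Since $\mathcal F\chi_\Omega$ vanishes for $|\xi|\ge\Omega$, Plancherel's theorem completes the proof. ∎

**Lemma 11.** *Every $K$-component shape has $I\ge(\pi K)^{-2}$. Every balanced one has $I\ge2/(eK)$. If $\max_k\alpha_k/\min_k\alpha_k\le\Lambda$, then $1/I\le\pi^2/6+(\log\Lambda)^2/4$.*

*Proof.* We have $\|f\|_\infty^2\le\frac12\int|p'|\le\sqrt I/2$. Since $\int\sqrt g=\sqrt{2\pi}$, we also have $\|f\|_1\le\sqrt{2\pi}\sum_k\sqrt{w_k}\le\sqrt{2\pi K}$. Hence
$$1=\|f\|_2^4\le\|f\|_\infty^2\|f\|_1^2\le\pi K\sqrt I.$$

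For a balanced shape, let $u=\max_ku_k$. If $y\ge u$, then $m(y)\ge e^{y-u}\ge1$ and $p(y)\ge g(y-u)/K$. So
$$I\ge\frac1K\int_1^\infty(x-1)^2e^{-x}\,dx=\frac2{eK}.$$

Finally, $\int(y-\mathbb EY)p'(y)\,dy=-1$, so Cauchy–Schwarz gives $1/I\le\operatorname{Var}Y=\pi^2/6+\operatorname{Var}u_Z$. The variable $u_Z$ lies in an interval of length $\log\Lambda$, so its variance is at most $(\log\Lambda)^2/4$. ∎

The next lemma uses the notation introduced at the start of Appendix A.

**Lemma 12.** *Consider a ladder with $u_k=kh$, and put $w_0=w_{K+1}=0$.*

*(a) $\rho$ is not constant. As $h\to0$, $\rho\to1$ uniformly. For some phase $\phi=\phi(h)$, both $\rho'(y)$ and $\sigma(y)$ equal $\sqrt{2J}\,(\cos(\omega y+\phi)+o(1))$, uniformly in $y$.*

*(b) $q(y)=h\sum_{j\ge1}\big(1-\sigma(y)-e^{y-jh}\big)g(y-jh)$, and $0<q(y)\le C_h(1+e^y)g(y)$. As $h\to0$, $C_h$ stays bounded and $q\to g$ pointwise.*

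*(c) $p'(y)-\sigma(y)p(y)=h^{-1}\sum_{k=0}^K(w_{k+1}-w_k)\,q(y-kh)$.*

*(d) For small $h$, $\|v-\sigma f\|_2^2\le C\mathcal E$, where $\mathcal E=h^{-2}\sum_{k=0}^K(\sqrt{w_{k+1}}-\sqrt{w_k})^2$.*

*Proof.* (a) Since $\mathcal Fg(\xi)=\Gamma(1-i\xi)$, the Fourier series of $\rho$ is
$$\rho(y)=\sum_{j\in\mathbb Z}\Gamma(1-ij\omega)\,e^{ij\omega y},\qquad\text{where }|\Gamma(1-i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}>0.$$
The first harmonic of $\rho'$ has amplitude $2\omega|\Gamma(1-i\omega)|=\sqrt{2J}$. As $\omega\to\infty$, the amplitudes of the higher harmonics sum to $o(\sqrt J)$, and $\rho\to1$ uniformly. This proves (a).

(b) The summands in (1), summed over all $j\in\mathbb Z$, give $\sigma\rho-\rho'=0$. This proves the second formula for $q$. The summands change sign exactly once as $j$ increases, from negative to positive. Their sum over $j\ge0$ is therefore positive.

Put $A=1+\|\sigma\|_\infty$. For $y\le2$, the second formula gives
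$$q(y)\le Ah\sum_{j\ge1}e^{y-jh}\le Ae^y\le CAg(y).$$
For $y\ge2$, the function $e^yg(y)$ has logarithmic derivative at most $-1$. So (1) gives
$$q(y)\le\frac{Ah}{1-e^{-h}}\,e^yg(y).$$
As $h\to0$, we have $\sigma\to0$ uniformly by (a). The Riemann sum (1) then tends to $\int_y^\infty(e^z-1)g(z)\,dz=g(y)$.

(c) By (1) and the periodicity of $\sigma$, we have $q(y+h)-q(y)=h\,(g'-\sigma g)(y)$. Evaluate this at $y-kh$, multiply by $w_k$, and sum by parts.

(d) Let $d_k=(\sqrt{w_{k+1}}-\sqrt{w_k})/h$. By (c), $f\cdot(v-\sigma f)=T_0+T_1$, where
$$T_j(y)=\sum_{k=0}^Kd_k\sqrt{w_{k+j}}\;q(y-kh).$$
For $j\in\{0,1\}$, Cauchy–Schwarz gives
$$T_j(y)^2\le p(y)\sum_{k=0}^Kd_k^2\,\frac{q(y-kh)^2}{g(y-kh-jh)}.$$
Since $g(y-h)\ge e^{-h}g(y)$, we obtain $\int T_j^2/p\le e^h\mathcal E\int q^2/g$. The last integral is bounded for small $h$, by (b). ∎

**Lemma 13.** *For every shape, $|\theta|\le1$ and $0\le x\le I$,*
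$$\mathbb P\big(|\hat F(\theta)-F(\theta)|\ge x\big)\le2\exp(-cnx^2/I).$$

*Proof.* Let $W=\psi(Y-\theta)$. We first show that, for an absolute constant $C_0\ge30$,
$$\mathbb E\big[W^2e^{|W|/30}\big]=\int p(y+\theta)\,\psi(y)^2e^{|\psi(y)|/30}\,dy\le C_0I.$$
Off $B_3$, we have $|\psi|\le C$, as in Lemma 9, and $p(y+\theta)\le e^4p(y-3)\le Cp(y)$. This set contributes at most $CI$.

On $B_3$, use $p(y+\theta)\le e^3p(y-2)$ and $|\psi(y)|\le1+e^2m(y-2)$. Since $e^2/30<1/4$, the integrand is at most $Cp(y-2)e^{m(y-2)/2}\le Cp(y-3)$. By Lemma 8(d), this set also contributes at most $CI$.

The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ now gives
$$\log\mathbb Ee^{\lambda(W-\mathbb EW)}\le C_0I\lambda^2/2\qquad\text{for }|\lambda|\le1/30.$$
Chernoff's bound with $\lambda=\pm x/(C_0I)$ completes the proof. ∎
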